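\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{nameref,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}
\begin{flushleft}
{\Large\textbf{The success bound for Las Vegas SAT sampling, by induction on one decision}}
\\[1ex]
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
A solution of a Boolean formula can be sought by drawing the variables in turn from estimated
marginals, with propagation after each draw. Dias showed that such a trial finds a solution with
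probability at least $2^{-K}$, where $K$ adds up the Kullback--Leibler errors of the estimates met
on the way to a uniformly chosen solution. We give a shorter proof. The success probability and the
cost each satisfy a recursion with at most two terms, and the convexity of $2^{-x}$ compares them
in one line. The argument needs no formula for the law of the output, no importance weights and no
chain rule for divergences. It covers every sound closure and every adaptive or randomised
estimator, including estimates equal to $0$ or $1$. The same line gives the equality for formulas
with a unique solution.

\section*{Introduction}\label{sec:intro}

In timetabling, and in constraint satisfaction generally, a natural way to produce varied solutions
is to fix the variables one after another at random. If each value is drawn from its exact marginal
among the solutions that remain, the procedure never reaches a dead end and its output is
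uniform~\cite{JVV86}. Exact marginals require counting, so in practice they are replaced by
estimates, such as those of belief propagation~\cite{MRS07}. A trial can then fail, and one would
like to know how often.

The main theorem of Dias~\cite[Thm.~3]{Dias26} answers this in terms of the errors of the
estimates. Follow the trial towards a uniformly chosen solution, and charge each decision the
divergence between its true and estimated marginals. If the mean total charge is $K$, the success
probability is at least $2^{-K}$. The proof in~\cite{Dias26} views the trial as sequential
importance sampling~\cite{Knu75,CD18}. It computes the probability of each complete run, shows that
$K$ is a divergence between two measures on the set of solutions, and applies Jensen's inequality
over that set. This paper proves the theorem by looking only at the next decision.

The method has two close predecessors, and we claim neither of their ideas. Hertli~\cite{Her14}
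proved a bound of the form $2^{-\mathrm{cost}}$ for the PPSZ algorithm by induction on the
unassigned variables, with Jensen's inequality at each step. His cost is a different one, and its
change in one step needs estimates of its own. Scheder and Steinberger~\cite{SS17} simplified that
analysis by comparing two laws on complete runs. Here the simplification goes the other way,
because the cost of~\cite{Dias26} satisfies an exact recursion. The second predecessor is Todorov's
theory of control with Kullback--Leibler costs~\cite{Tod06}, whose Bellman equation rests on the
one-step inequality that we use, a form of the log-sum inequality~\cite{CT06}. Kappen, G\'omez and
Opper~\cite{KGO12} give the version of that theory for whole trajectories.

The paper makes two contributions.
\begin{enumerate}[label=(T\arabic*)]
  \item \emph{A direct proof of the success bound} (Theorem~\ref{thm:success}). One induction gives
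        both the bound and its equality case, with no auxiliary lemma. It also covers the
        extensions used in~\cite{Dias26} (Remark~\ref{rem:domains}).
  \item \emph{A converse for the inductive step} (Proposition~\ref{prop:converse}). The only
        inequality that the induction imports is the convexity of $2^{-x}$ at two points. That
        inequality is itself the special case of the theorem in which one estimate is inexact.
\end{enumerate}

The bound is Dias's, and we do not improve its value. No result of the papers above is used in the
proof.

Section~``\nameref{sec:bound}'' defines the trial and proves the theorem.
Section~``\nameref{sec:compare}'' compares the proof with the earlier routes, and
Section~``\nameref{sec:conclusion}'' sums up.

\section*{The trial and its success bound}\label{sec:bound}

Let $F$ be a satisfiable CNF formula and $\Sol$ its set of solutions. For a partial assignment
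$\rho$, let $\Sol(\rho)$ be the set of solutions that extend it. The symbol $\bot$ stands for a
detected contradiction, and $\Sol(\bot)=\emptyset$. The model is that of~\cite{Dias26}, except that
we place no limit on running times.

\begin{definition}[Sound closure]\label{def:closure}
Given $F$ and $\rho$, a \emph{sound closure} $\Phi$ returns either $\bot$ or an extension of $\rho$
under which no clause is false, and it loses no solution: $\Sol(\Phi(F,\rho))=\Sol(\rho)$.
\end{definition}

\begin{definition}[Estimator]\label{def:estimator}
An \emph{estimator} supplies a probability law on $\{0,1\}$ for each variable that the trial has to
draw. The law is a function of $F$, of the order $\pi$ and the seed $\omega$ chosen at the start,
and of all that has happened in the trial so far. It may give a value probability $0$.
\end{definition}

A trial is Algorithm~\ref{alg:trial}, and each pass through its loop is a \emph{decision}. The trial
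\emph{succeeds} if it returns an assignment, which is then a solution by
Definition~\ref{def:closure}.

\begin{algorithm}[!htbp]
\caption{The trial of~\cite{Dias26}}\label{alg:trial}
\begin{algorithmic}[1]
\State choose a uniform order $\pi$ of the variables and an independent seed $\omega$
\State $\rho\gets\Phi(F,\emptyset)$
\While{$\rho\ne\bot$ and $\rho$ leaves a variable unassigned}
  \State $v\gets$ the first unassigned variable in $\pi$
  \State draw $b$ from the law that the estimator supplies for $v$
  \State $\rho\gets\Phi(F,\rho\cup\{v\mapsto b\})$
\EndWhile
\State \Return \textsc{fail} if $\rho=\bot$, and $\rho$ otherwise
\end{algorithmic}
\end{algorithm}

Once $r=(\pi,\omega)$ is fixed, the state of the trial is determined by its \emph{history} $h$, the
string of values taken by the decisions so far. We include histories of probability $0$. Write
$\Sol_h=\Sol(\rho)$ for the $\rho$ reached at $h$, and call $h$ \emph{live} if $\Sol_h\ne\emptyset$.
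Since the closure loses no solution, the empty history has $\Sol_h=\Sol$, and a decision on $v$ at
$h$ gives
\begin{equation}\label{eq:split}
  \Sol_{hb}=\{\sigma\in\Sol_h:\sigma_v=b\}\qquad(b=0,1).
\end{equation}
For a decision at a live $h$, the true marginal is $\mu_h(b)=|\Sol_{hb}|/|\Sol_h|$. Let $\hat\mu_h$
be the estimator's law. The \emph{charge} of the decision is
\[
  \KL(\mu_h\,\|\,\hat\mu_h)=\sum_{b:\,\mu_h(b)>0}\mu_h(b)\log_2\frac{\mu_h(b)}{\hat\mu_h(b)}.
\]
We use the conventions $\log_2(a/0)=\infty$ for $a>0$, and $2^{-\infty}=0$.

To \emph{follow} a solution $\sigma$ is to give every decided variable its value in $\sigma$.
By~\eqref{eq:split}, this visits only live histories. Let $K_r(F)$ be the total charge paid in
following $\sigma$, averaged uniformly over $\sigma\in\Sol$, and let $p_r(F)$ be the success
probability given $r$. The \emph{cost} of the trial is $K(F)=\mathbb{E}_r K_r(F)$, and its success
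probability is $p(F)=\mathbb{E}_r\,p_r(F)$.

\begin{theorem}[Success bound, Dias~\cite{Dias26}]\label{thm:success}
With any sound closure and any estimator, every satisfiable formula $F$ has
\[
  p(F)\ge 2^{-K(F)}.
\]
When $F$ has exactly one solution, $p_r(F)=2^{-K_r(F)}$ for every $r$.
\end{theorem}

\begin{proof}
Fix $r$. For a live $h$, let $p_h$ be the success probability of the trial resumed at $h$, and let
$K_h$ be the mean charge paid from $h$ onwards in following a uniform $\sigma\in\Sol_h$. We show
that $p_h\ge2^{-K_h}$, by induction on the number of unassigned variables. If there are none, then
$p_h=1$ and $K_h=0$.

Otherwise, let $b$ range over the values for which $hb$ is live; no other draw can lead to a
solution. Every solution in $\Sol_h$ pays the charge at $h$, and by~\eqref{eq:split} those that
move on to $hb$ form $\Sol_{hb}$, a fraction $\mu_h(b)$ of them. So
\[
  K_h=\sum_b\mu_h(b)\,x_b,\qquad\text{where}\quad
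  x_b=\log_2\frac{\mu_h(b)}{\hat\mu_h(b)}+K_{hb}.
\]
The induction hypothesis and the convexity of $2^{-x}$ on $(-\infty,\infty]$ now give
\begin{equation}\label{eq:step}
  p_h=\sum_b\hat\mu_h(b)\,p_{hb}
  \;\ge\;\sum_b\hat\mu_h(b)\,2^{-K_{hb}}
  =\sum_b\mu_h(b)\,2^{-x_b}
  \;\ge\;2^{-K_h}.
\end{equation}
At the empty history this reads $p_r(F)\ge2^{-K_r(F)}$. If the solution is unique, every sum has a
single term, so by the same induction both inequalities in~\eqref{eq:step} are equalities.
Averaging over $r$, convexity gives $p(F)\ge\mathbb{E}_r\,2^{-K_r(F)}\ge2^{-K(F)}$.
\end{proof}

\begin{corollary}[Expected number of trials, \cite{Dias26}]\label{cor:lv}
If $K(F)$ is finite, independent trials reach a solution after at most $2^{K(F)}$ attempts on
average.
\end{corollary}

\begin{proof}
The mean waiting time is $1/p(F)$.
\end{proof}

\begin{remark}[Estimates equal to zero]
No clipping or limiting argument is needed in~\eqref{eq:step}. If $\hat\mu_h(b)=0$ or
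$K_{hb}=\infty$ for a live $hb$, then $x_b=\infty$. The term for $b$ is then $0$ in both middle
sums, and $2^{-K_h}=0$. Also, $p_h$ is defined by resuming the trial at $h$, so it makes sense when
$h$ has probability $0$.
\end{remark}

\begin{remark}[Larger domains and adaptive rules]\label{rem:domains}
A decision enters the proof only through the partition~\eqref{eq:split} of the remaining solutions.
The proof is therefore the same when $b$ ranges over a finite domain, and when the closure depends
on $r$ or prunes domains, provided that it loses no solution. These are the extensions
of~\cite[Remark~6]{Dias26}, used there for a competition timetabling instance. The closure and the
choice of the next variable may also depend on the history.
\end{remark}

\section*{From complete runs to one decision}\label{sec:compare}

For fixed $r$, the proof in~\cite{Dias26} has four steps. Write $U$ for the uniform law on $\Sol$,
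and $P_r(\sigma)$ for the probability that the trial returns $\sigma$.
\begin{enumerate}[label=(\roman*)]
  \item It shows that exactly one run returns $\sigma$, so that $P_r(\sigma)$ is a product of
        estimates.
  \item It factors $U(\sigma)$ into true marginals along the same run.
  \item It changes measure, writing $p_r(F)=\mathbb{E}_U[P_r/U]$, and applies Jensen's inequality
        over all solutions.
  \item It proves that $\mathbb{E}_U\log_2(U/P_r)=K_r(F)$. The set of decided variables depends on
        $\sigma$, so this takes an exposure argument: one checks what the exposed values determine,
        finds the conditional law of the next value, and uses the tower property.
\end{enumerate}
The induction establishes none of these four statements, and $P_r$ does not appear in it. At a
given history the variable and its estimate are already fixed, so adaptivity needs no argument. All
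that remains of the bookkeeping is that the mean over a finite set is the weighted mean over its two
parts. The final average over $r$ is common to both proofs.

The earlier proof can be abbreviated by quoting the chain rule and the data-processing inequality
for relative entropy~\cite{CT06}, or the formula for the optimal cost in~\cite{KGO12}. This moves
steps (i)--(iv) into the quoted results. For example, the chain rule on a tree with branches of
unequal length is derived in~\cite[Props.~1 and~4]{Boc13} from an induction on the tree, and
step~(iii) must still be carried out after it. In~\eqref{eq:step} the induction proves the bound
itself. One could also recast the trial as a control problem and solve its Bellman equation, as
in~\cite{Tod06}. The proof above keeps only the one-step inequality from that route, and needs
neither an optimal control nor a principle of optimality.

That inequality cannot be traded for a weaker one, because the theorem contains it.

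\begin{proposition}[One inexact estimate gives two-point convexity]\label{prop:converse}
Let $\mu$ be a law on $\{0,1\}$ with positive rational weights, and let $x_0,x_1$ be real. The
inequality
\[
  \sum_b\mu(b)\,2^{-x_b}\ge2^{-\sum_b\mu(b)x_b}
\]
is an instance of Theorem~\ref{thm:success} in which every estimate after the first is exact.
\end{proposition}

\begin{proof}
Write $\mu(1)=a/n$, and let $s$ be the left side. Take a formula on $n$ variables whose solutions
are the assignments with exactly $a$ ones. Let the closure return $\bot$ when a clause is false and
leave $\rho$ unchanged otherwise. In every order, the first decision has true marginal $\mu$. Give
it the estimate $\hat\mu(b)=\mu(b)2^{-x_b}/s$, and use true marginals at all later live histories.
Both first values leave a solution, so $p(F)=1$. Only the first decision is charged, so
$K(F)=\log_2s+\sum_b\mu(b)x_b$. The statement $1\ge2^{-K(F)}$ is the required inequality.
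\end{proof}

Arbitrary weights follow by continuity.

\section*{Conclusion}\label{sec:conclusion}

\emph{Theoretical findings.} The inequality $p\ge2^{-K}$ holds when a trial has reached a solution,
and convexity carries it back across one decision at a time. This proves the success bound
of~\cite{Dias26} in full, with its equality case and its extension to finite domains.

\emph{Scope.} The longer proof also yields the identity $K_r(F)=\KL(U\,\|\,P_r)$,
which~\cite{Dias26} goes on to use for approximate counting. We have not reproved that identity,
since the success bound and the bound on the expected number of trials do not need it.

\begin{thebibliography}{99}

\bibitem{JVV86}
Jerrum MR, Valiant LG, Vazirani VV.
Random generation of combinatorial structures from a uniform distribution.
Theoret Comput Sci. 1986;43:169--188.

\bibitem{MRS07}
Montanari A, Ricci-Tersenghi F, Semerjian G.
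Solving constraint satisfaction problems through belief propagation-guided decimation.
In: 45th Allerton Conference on Communication, Control, and Computing; 2007.

\bibitem{Dias26}
Dias F.
A Las Vegas algorithm for satisfiable SAT formulas, with an application to timetabling.
arXiv:2611.18720; 2026.

\bibitem{Knu75}
Knuth DE.
Estimating the efficiency of backtrack programs.
Math Comp. 1975;29:121--136.

\bibitem{CD18}
Chatterjee S, Diaconis P.
The sample size required in importance sampling.
Ann Appl Probab. 2018;28(2):1099--1135.

\bibitem{Her14}
Hertli T.
3-SAT faster and simpler: Unique-SAT bounds for PPSZ hold in general.
SIAM J Comput. 2014;43(2):718--729. See Theorem~15 of arXiv:1103.2165.

\bibitem{SS17}
Scheder D, Steinberger JP.
PPSZ for general $k$-SAT: making Hertli's analysis simpler and 3-SAT faster.
In: 32nd Computational Complexity Conference. LIPIcs vol.~79; 2017. p.~9:1--9:15.

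\bibitem{Tod06}
Todorov E.
Linearly-solvable Markov decision problems.
In: Advances in Neural Information Processing Systems 19; 2006. p.~1369--1376.

\bibitem{CT06}
Cover TM, Thomas JA.
Elements of Information Theory. 2nd ed. Wiley; 2006.

\bibitem{KGO12}
Kappen HJ, G\'omez V, Opper M.
Optimal control as a graphical model inference problem.
Mach Learn. 2012;87:159--182. arXiv:0901.0633.

\bibitem{Boc13}
B\"ocherer G.
Rooted trees with probabilities revisited.
arXiv:1302.0753; 2013.

\end{thebibliography}

\end{document}
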